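# Near Ties in Data Shapley for Weighted Nearest Neighbor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Shapley values are often used to rank training points. For weighted $K$-nearest-neighbor (KNN) regression with $N$ points and $W$ weight levels, Lyu and Peng compute the values exactly and show that they can have exponentially many bits. We ask how many of these bits a ranking can depend on. For the absolute loss we determine the answer, including its leading constant. With integer targets, two distinct values differ by at least $e^{-(1+o(1))(KW+N)}$. We construct instances, described by only $(\log W)^{O(1)}$ bits, in which two distinct values differ by at most $e^{-(1-o(1))KW}$. With a validation set, two value vectors can agree to this accuracy while Kendall's $\tau$ between them tends to $-1$. These results are unconditional. For the squared loss, a polynomial bound on the required bits would let the certified algorithm of Lyu and Peng rank exactly in polynomial time. We prove that such a bound would imply a lower bound of $2^{q^{\Omega(1)}}$ on constant-free formulas for the $q\times q$ permanent.

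## 1 Introduction

Data Shapley scores a training point by its average effect on a model's performance (Ghorbani and Zou, 2019). Many applications use only the order of the scores: they inspect the lowest points or keep the highest.

**Weighted KNN-Shapley.** Efficient exact algorithms were found first for unweighted KNN (Jia et al., 2019) and then for weighted hard-label classifiers (Wang et al., 2024). In weighted regression, the prediction is divided by the total weight of the neighbors, the *normalization term*. Lyu and Peng (2026) handle this term in time polynomial in the number $W$ of weight levels. For the squared loss, they also approximate every value within a certified tolerance $\varepsilon$, in time polynomial in $\log W$ and $\log(1/\varepsilon)$.

**Long values and close values.** Their Theorem 3 shows that an exact value can have $W$ bits on an instance described by $O(\log^2W)$ bits. This does not say whether those bits affect the ranking, since two long fractions may differ in their first digit. There is also reason to expect that they do not. Only $2^s$ instances have length $s$, so if values behaved like random numbers, no gap would be much below $2^{-s}$.

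**This paper.** We show that under the absolute loss this expectation fails as badly as the denominators allow. Table 1 summarizes the results.

*Table 1. Bounds on $\ln(1/\text{gap})$ for two distinct values, with integer targets. The upper bounds are for one query (Proposition 1).*

| Model and loss | Upper bound | Examples |
|---|---|---|
| Unweighted, absolute or squared | $O(N)$ | |
| Weighted, absolute | $(1+o(1))(KW+N)$ | $(1-o(1))KW$, at length $(\log W)^{O(1)}$ (Theorem 1) |
| Weighted, squared | $(1+o(1))(2KW+N)$ | Superpolynomial with a validation set, unless the permanent needs large formulas (Theorem 2) |

**Optimal near ties (Section 3).** We write a number close to $1/\operatorname{lcm}(1,\dots,2^n)$ as a sum of fractions that a circuit of size $n^{O(1)}$ lists. We then turn any such sum into the difference of two Shapley values, with its denominators as normalization terms.

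**Limits of certified ranking (Section 4).** We do not settle whether such near ties exist under the squared loss. We prove that excluding them, even for each fixed $K$, would give a strong lower bound for the permanent.

## 2 Preliminaries

**Data Shapley.** For a training set $D=\{z_1,\dots,z_N\}$ and a utility $v$, the value of $z_i$ is
$$
\phi_i=\sum_{S\subseteq D\setminus\{z_i\}}c_N(|S|)\,\bigl[v(S\cup\{z_i\})-v(S)\bigr],
$$
where
$$
c_N(k)=\frac1N\binom{N-1}{k}^{-1}=\int_0^1p^k(1-p)^{N-1-k}\,dp. \tag{1}
$$

**Weighted KNN regression.** Number the points by increasing distance to a query with target $y^{(\mathrm{val})}$, and let $D_{<i}=\{z_1,\dots,z_{i-1}\}$. Point $z_j$ has a weight $a_j\in\{1,\dots,W\}$ and a target $y_j$. Put
$$
r_j=a_j\bigl(y_j-y^{(\mathrm{val})}\bigr),\qquad A(C)=\sum_{z_j\in C}a_j,\qquad R(C)=\sum_{z_j\in C}r_j .
$$
Let $C$ consist of the $\min(K,|S|)$ nearest points of a nonempty set $S$. Then $v(S)=-|R(C)|/A(C)$ under the absolute loss, and $v(S)=-R(C)^2/A(C)^2$ under the squared loss. The empty set predicts a fixed default.

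**Instances.** An instance lists $K\le N$, the training targets and the default prediction. For each query it also lists the query's target, the order of the points and their weights. All these numbers are integers, and the *length* of the instance is the number of bits in the list. With several queries, the values are averaged. In all our constructions, weights are nonincreasing in the distance.

Write $\Lambda_m=\operatorname{lcm}(1,\dots,m)$. The prime number theorem states that $\Lambda_m=e^{(1+o(1))m}$.

**Proposition 1.** *On an instance with $V$ queries, two distinct values differ by at least $1/(V\Lambda_N\Lambda_{KW})$ under the absolute loss, and by at least $1/(V\Lambda_N\Lambda_{KW}^2)$ under the squared loss.*

The factor $\Lambda_{KW}$ comes from the normalization term. It is the only factor whose length can be exponential in the length of the instance.

## 3 The Normalization Term Creates Near Ties

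Fractions with small denominators can have a very small sum:
$$
\frac12+\frac13+\frac35+\frac47-2=\frac1{210}.
$$
By the Chinese remainder theorem, the primes below $H=2^n$ give a sum of size $e^{-(1+o(1))H}$ in the same way. Listing its numerators takes about $H$ bits, however, and we can afford only $n^{O(1)}$. Section 3.1 finds a sum with a short description, and Section 3.2 encodes it in a KNN instance. Throughout, $n$ is sufficiently large and $o(1)$ refers to $n\to\infty$.

### 3.1 A Tiny Sum with a Short Description

We first replace the product of the primes by a ratio of a few factorials.

**Lemma 1.** *There is a positive rational $\beta\le e^{-(1-o(1))H}$ that is a product of $O(n^2)$ factors $(m!)^{\pm1}$ with $0\le m\le H$, and whose reduced denominator is a product of distinct primes between $\sqrt H$ and $H$.*

The numerator that belongs to a prime $p$ is now a product of factorials modulo $p$. We do not know how to compute it quickly, and we do not need to. It is congruent to a long sum of terms that are each easy to compute, so we give each term its own fraction. This changes the total by an integer with few bits, which one further fraction removes.

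**Proposition 2.** *There is a Boolean circuit of size $n^{O(1)}$ that maps each input $u$ to integers $f(u)$ and $d(u)$, with $H/2\le d(u)<H$, such that $\sum_u f(u)/d(u)=\beta$.*

### 3.2 From a Sum to Two Values

A Shapley value mixes subsets of all sizes. Two identical points with one point between them isolate a single size.

**Lemma 2.** *Let $i\ge K$, and let $z_i$ and $z_{i+2}$ have the same weight and target. For every loss,*
$$
\phi_i-\phi_{i+2}=c_{i+1}(K)\sum_{\substack{C\subseteq D_{<i}\\|C|=K-1}}\bigl[v(C\cup\{z_i\})-v(C\cup\{z_{i+1}\})\bigr]. \tag{2}
$$

We fill $D_{<i}$ with pairs of points that have equal weights and almost opposite targets. Some sets $C$ describe a correct run of the circuit and contribute a fixed multiple of $f(u)/d(u)$. The remaining terms vanish or cancel in pairs. The cancellation must be exact, because any one of these terms could be far larger than $\beta$.

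**Proposition 3.** *Let a circuit of size $n^{O(1)}$ compute integers $f(u)$ and $d(u)\in[H/2,H)$. There is an instance with one query, length $n^{O(1)}$ and $KW=(1+o(1))H$, in which $z_{N-2}$ and $z_N$ have weight $1$ and the same target, and under the absolute loss*
$$
\phi_{N-2}-\phi_N=\kappa\sum_u\frac{f(u)}{d(u)}\qquad\text{for some }0<\kappa\le2^{O(n^2)}.
$$

**Theorem 1 (Optimal near ties).** *For every sufficiently large $n$ there is an instance with one query, length $n^{O(1)}$ and $KW=(1+o(1))2^n$ such that, under the absolute loss,*
$$
0<\phi_{N-2}-\phi_N\le e^{-(1-o(1))KW}.
$$

In words, Proposition 1 has the right exponent and the right leading constant, already on instances of length polylogarithmic in $W$. The same near ties occur for the Huber loss and for the Banzhaf value (Remark B.1).

### 3.3 The Whole Ranking

A validation set spreads one near tie over almost all pairs of points.

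**Corollary 1.** *With $K$ and $W$ as in Theorem 1, there are two instances of length $n^{O(1)}$ on the same training points with the following property. Under the absolute loss, their value vectors differ by at most $e^{-(1-o(1))KW}$ in every coordinate, but they order all except an $o(1)$ fraction of the pairs in strictly opposite ways.*

Each vector is thus a valid answer for the other instance at this tolerance, and Kendall's $\tau$ between them is $-1+o(1)$. By Proposition 1, a tolerance of $e^{-(1+o(1))KW}$ determines both rankings completely.

## 4 Limits of Certified Ranking

The cancellation in Proposition 3 relies on the two linear pieces of the absolute loss. Could the squared loss be free of near ties? If its distinct values always differed by $2^{-s^{O(1)}}$ on instances of length $s$, then Theorem 2 of Lyu and Peng would give the exact ranking in polynomial time, even for weights written in binary.

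For fixed $K$ there are only $s^{O(K)}$ normalization terms, which gives the separation $2^{-s^{O(K)}}$. The next theorem concerns the removal of $K$ from this exponent. A *constant-free formula* is an arithmetic formula with gates $+$ and $\times$ whose leaves are variables or $0,\pm1$. Its size is its number of leaves.

**Theorem 2.** *Suppose there is a constant $\alpha$ such that, for every fixed $K$ and all sufficiently large $s$, distinct values under the squared loss differ by at least $2^{-s^\alpha}$ on every instance of length $s$, with any number of queries. Then there is an $\eta>0$ such that, for infinitely many $q$, every constant-free formula for the $q\times q$ permanent has size at least $2^{q^\eta}$.*

In words, either certified approximation needs superpolynomial precision to rank some instances, or the permanent needs very large formulas. To our knowledge, no superpolynomial lower bound is known for these formulas.

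The proof forms a generating polynomial for the fractions of Proposition 2. A small formula for the permanent lets us rewrite it as a short combination of elementary symmetric polynomials. Each of these is a sum over subsets of one size, so by Lemma 2 two queries supply it with the required coefficient.

## 5 Conclusion

Under the absolute loss, ordering two training points can require $(1-o(1))KW\log_2e$ bits of their values on an instance of length polylogarithmic in $W$. Asymptotically, no such instance requires more. This is a worst-case statement: $K$ and the bit lengths of the targets grow polylogarithmically with $W$. The construction also contains one integer of $n^{O(1)}$ bits that we do not know how to compute in time $n^{O(1)}$. For the squared loss, unconditional near ties remain open.

## References

- M. Agrawal, N. Kayal and N. Saxena. PRIMES is in P. *Annals of Mathematics* 160, 2004.
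- M. Agrawal and V. Vinay. Arithmetic circuits: A chasm at depth four. *FOCS*, 2008.
- E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing* 38, 2009.
- P. Bürgisser. *Completeness and Reduction in Algebraic Complexity Theory*. Springer, 2000.
- C. P. de Campos, G. Stamoulis and D. Weyland. A structured view on weighted counting with relations to counting, quantum computation and applications. *Information and Computation* 275, 2020.
- H. G. Diamond and P. Erdős. On sharp elementary prime number estimates. *L'Enseignement Mathématique* 26, 1980.
- P. Faliszewski and L. A. Hemaspaandra. The complexity of power-index comparison. *Theoretical Computer Science* 410, 2009.
- A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS* 65, 2002.
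- R. Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB* 12, 2019.
- P. Koiran. Shallow circuits with high-powered inputs. *Innovations in Computer Science*, 2011.
- Z. Lyu and L. Peng. Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956, 2026.
- A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.
- H. L. Montgomery and R. C. Vaughan. *Multiplicative Number Theory I*. Cambridge University Press, 2007.
- L. G. Valiant. Completeness classes in algebra. *STOC*, 1979.
- J. T. Wang, P. Mittal and R. Jia. Efficient Data Shapley for weighted nearest neighbor algorithms. *AISTATS*, 2024.
- G. J. Woeginger and Z. Yu. On the equal-subset-sum problem. *Information Processing Letters* 42, 1992.
- G. Zhang, L. Oettershagen, L. Wang and A. Gionis. Efficient Banzhaf-based data valuation for $k$-nearest neighbors classification. arXiv:2605.21033, 2026.
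- *A disproof of the $\tau$-conjecture for Newton polygons*. arXiv:2612.49731.

## Appendix A. Related Work

**Limits for KNN values.** The closest work is Lyu and Peng (2026). Their Theorem 3 uses primes to make a denominator long, without making two values close. Their Theorem 4 proves #P-hardness for the absolute loss on unweighted instances, whose values have polynomial length. Values also have polynomial length in the hardness results of Zhang et al. (2026) for KNN classifiers and of Faliszewski and Hemaspaandra (2009) for comparing voting power. We know of no earlier KNN instances with integer data whose nonzero gaps require superpolynomially many bits.

**The encoding.** Lemma 2 starts from the standard formula for the difference of two Shapley values, used for KNN by Jia et al. (2019). Lyu and Peng cancel signs by symmetry in their one-query reduction. Here the symmetry must also preserve a varying normalization term. Relations with coefficients in $\{-1,0,1\}$ are familiar from the equal-subset-sum problem (Woeginger and Yu, 1992).

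**Sums of fractions.** De Campos et al. (2020) study exponentially long sums of efficiently computable rationals. Fractions obtained from Chinese remainders are a standard tool for comparing long integers (Hesse et al., 2002; Allender et al., 2009). Meiburg (2026) gives recent complexity bounds for that comparison problem. Lemma 1 adapts Chebyshev's method, in the sharp form due to Diamond and Erdős (1980), to obtain a divisibility statement. The congruences in Appendix B.3 are classical.

**Lower bounds for the permanent.** Theorem 2 follows the pattern of Koiran (2011), who combines depth reduction (Agrawal and Vinay, 2008) with a conjectured property of sums of products of sparse polynomials. His real $\tau$-conjecture has recently been refuted (arXiv:2612.49731). That conjecture concerns numbers of real roots, and we do not know how to obtain near ties from its failure.

## Appendix B. Proofs for Sections 2 and 3

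We write $\nu_p(x)$ for the exponent of the prime $p$ in a nonzero rational $x$.

### B.1 Proof of Proposition 1

The integrand in (1) has integer coefficients and degree $N-1$, so $\Lambda_Nc_N(k)$ is an integer. Under the absolute loss, every utility is an integer divided by an integer between $1$ and $KW$. Hence $V\Lambda_N\Lambda_{KW}\phi_i$ is an integer for every $i$. Under the squared loss, the same holds with $\Lambda_{KW}^2$. ∎

### B.2 Proof of Lemma 1

Let $\mu$ be the Möbius function, $M(y)=\sum_{j\le y}\mu(j)$ and $\gamma=\sum_{j\le n}\mu(j)/j$. We use two consequences of the prime number theorem with its classical error term (Montgomery and Vaughan, 2007, Section 6.2):
$$
M(y)=O(y/\ln^3y),\qquad \gamma=O(1/\ln^3n).
$$
In particular, $|\gamma|<1$.

*A step function close to one.* For $x\ge0$ put
$$
E(x)=\sum_{j\le n}\mu(j)\lfloor x/j\rfloor-\operatorname{sgn}(\gamma)\,\lfloor|\gamma|x\rfloor .
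$$
This function is integer-valued and vanishes for $x<1$. Without the floors it would be zero, so $|E(x)|\le n+1$ everywhere.

For $1\le x\le n^2$, the identity $\sum_{j\le x}\mu(j)\lfloor x/j\rfloor=1$ gives
$$
1-\sum_{j\le n}\mu(j)\lfloor x/j\rfloor
=\sum_{j>n}\mu(j)\lfloor x/j\rfloor
=\sum_{l\le x/n}\bigl(M(x/l)-M(n)\bigr).
$$
Term $l$ is $O(x/(l\ln^3n))$, and $l\le n$. Together with the bound on $\gamma$, this shows that $|E(x)-1|=O(x/\ln^2n)$ on $[1,n^2]$.

For $0\le i<n$, let $\theta_i$ be the maximum of $|E(x)-1|$ on $[2^i,2^{i+1})$. It is an integer of size at most $n+2$. Each of the $O(\ln n)$ indices with $2^{i+1}\le n^2$ has $\theta_i2^{-i}=O(1/\ln^2n)$. Over the remaining indices, $\theta_i2^{-i}$ sums to $O(1/n)$. Therefore
$$
\sum_{i<n}\theta_i2^{-i}=O(1/\ln n). \tag{B.1}
$$

*Two ratios of factorials.* Define
$$
\Pi=\bigl(\lfloor|\gamma|H\rfloor!\bigr)^{-\operatorname{sgn}\gamma}\prod_{j\le n}\bigl(\lfloor H/j\rfloor!\bigr)^{\mu(j)},
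\qquad
Q=\prod_{i<n}\binom{H/2^i}{H/2^{i+1}}^{\theta_i}.
$$
Since $\binom{2m}{m}\le2^{2m}$, (B.1) gives $Q=e^{o(H)}$.

Let $F(x)=\lfloor x\rfloor-2\lfloor x/2\rfloor$. This function is nonnegative and equals $1$ on $[1,2)$. For a prime $p$, with $k\ge1$ ranging over the exponents with $p^k\le H$, Legendre's formula gives
$$
\nu_p(\Pi)-\nu_p(\Lambda_H)=\sum_k\bigl(E(H/p^k)-1\bigr),
\qquad
\nu_p(Q)=\sum_k\sum_{i<n}\theta_i\,F\!\left(\frac{H}{2^ip^k}\right).
$$
Each $H/p^k$ lies in some interval $[2^i,2^{i+1})$ with $0\le i<n$. For that $i$, the term on the right equals $\theta_i\ge|E(H/p^k)-1|$. Thus $|\nu_p(\Pi)-\nu_p(\Lambda_H)|\le\nu_p(Q)$ for every $p$. It follows that $X=\Lambda_HQ/\Pi$ is a positive integer dividing $Q^2$.

*The number $\beta$.* Put
$$
\beta=\bigl(\lfloor\sqrt H\rfloor!\bigr)^n\,\frac Q\Pi=\frac{\bigl(\lfloor\sqrt H\rfloor!\bigr)^nX}{\Lambda_H}.
$$
The first expression has $O(n^2)$ factorial factors, counted with multiplicity. The numerator of the second is $e^{o(H)}$, so $\beta\le e^{-(1-o(1))H}$.

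A prime $p\le\sqrt H$ has $\nu_p(\Lambda_H)\le n$ and cancels from the denominator. A larger prime divides $\Lambda_H$ at most once, and only if it is below $H$. ∎

### B.3 Proof of Proposition 2

Let $g=O(n^2)$ be the number of factorial factors of $\beta$. Fix a prime $p$ that divides its denominator, so that $\nu_p(\beta)=-1$ and $p^2>H$. Congruences below are between rationals whose denominators are prime to $p$.

*Reduction to small factorials.* For $m\le H$, write $m=qp+w$ with $0\le q,w<p$. Then $\nu_p(m!)=q$, and Wilson's theorem gives
$$
m!/p^q\equiv(-1)^q\,q!\,w!,\qquad (w!)^{-1}\equiv(-1)^{w+1}(p-1-w)!\pmod p .
$$
Apply the first congruence to every factor of $\beta$ and the second to every resulting inverse factorial. Replace each $(p-1)!$ by $-(0!)$. This yields
$$
p\beta\equiv\pm\,w_1!\cdots w_{2g}!\pmod p,\qquad 0\le w_l\le p-2. \tag{B.2}
$$
The sign and the $w_l$ are computable in time $n^{O(1)}$ from $p$ and the list of factors.

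*A factorial as a sum.* Let $0\le k\le w\le p-2$. Modulo $p$, the sum $\sum_{x=1}^{p-1}x^j$ is $-1$ if $p-1$ divides $j$, and $0$ otherwise. Expanding $(1+x)^w$ therefore gives
$$
\sum_{x=1}^{p-1}(1+x)^wx^{p-1-k}\equiv-\binom wk\pmod p .
$$
Combine this with $w!=\sum_{k=0}^w(-1)^{w-k}\binom wk k^w$, where $0^0=1$:
$$
w!\equiv\sum_{k=0}^{w}\sum_{x=1}^{p-1}(-1)^{w-k+1}k^w(1+x)^wx^{p-1-k}\pmod p. \tag{B.3}
$$
Substituting (B.3) into (B.2) expresses $p\beta$ modulo $p$ as a sum over tuples $(k_1,x_1,\dots,k_{2g},x_{2g})$. Repeated squaring computes each term modulo $p$ in time $n^{O(1)}$.

*The circuit.* An input is a tuple $u=(p,k_1,x_1,\dots,k_{2g},x_{2g})$ of $n$-bit numbers, with $t=(4g+1)n$ bits in total. Call it *valid* if $p$ is a prime above $\sqrt H$ with $\nu_p(\beta)=-1$, and $0\le k_l\le w_l$ and $1\le x_l<p$ for all $l$. Validity is decidable in polynomial time: primality is (Agrawal et al., 2004), and $\nu_p(\beta)$ is a signed sum of numbers $\lfloor m/p\rfloor$.

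Assign to a valid input the fraction with denominator $p$ whose numerator is its term, reduced to $\{0,\dots,p-1\}$. Assign $0/1$ to an invalid input. Let $\Sigma$ be the sum of all these fractions.

For each prime $p$ in the denominator of $\beta$, the numerators over $p$ sum to $p\beta$ modulo $p$. Hence $p$ does not divide the denominator of $\Sigma-\beta$. No other prime divides the denominator of $\Sigma$ or of $\beta$. So $I=\Sigma-\beta$ is an integer, and $|I|\le2^t$.

The all-zero input is invalid. Change its fraction to $-I/1$, so that the total becomes $\beta$. Finally, multiply the numerator and denominator of each fraction by the power of two that puts the denominator in $[H/2,H)$. With $I$ and the list of factors built in, the whole computation takes polynomial time and therefore has a circuit of size $n^{O(1)}$. ∎

### B.4 Proof of Lemma 2

By (1), $c_N(k)+c_N(k+1)=c_{N-1}(k)$. Subtracting the two Shapley sums gives
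$$
\phi_i-\phi_{i+2}=\sum_{S\subseteq D\setminus\{z_i,z_{i+2}\}}c_{N-1}(|S|)\,\bigl[v(S\cup\{z_i\})-v(S\cup\{z_{i+2}\})\bigr].
$$
Let $C=S\cap D_{<i}$. For each of the two sets in the bracket, list its pairs of weight and target in order of distance. If $z_{i+1}\notin S$, the lists are equal. Otherwise they differ by exchanging positions $|C|+1$ and $|C|+2$.

The utility depends only on the multiset of the first $K$ entries. So the bracket vanishes unless $z_{i+1}\in S$ and $|C|=K-1$, in which case it equals $v(C\cup\{z_i\})-v(C\cup\{z_{i+1}\})$.

The rest of $S$ is an arbitrary subset of the $N-i-2$ farthest points. By (1) and the binomial theorem, the coefficients for a given $C$ sum to
$$
\sum_{j}\binom{N-i-2}{j}c_{N-1}(K+j)=\int_0^1p^K(1-p)^{i-K}\,dp=c_{i+1}(K).\qquad∎
$$

### B.5 Proof of Proposition 3

**Wires.** Take the circuit to have binary AND gates and NOT gates. Give each AND gate an auxiliary wire holding the exclusive or of its inputs. Let $m=n^{O(1)}$ be the total number of input, gate and auxiliary wires, with $m\ge n$ after adding unused gates. Writing $f$ in two's complement, there are integers $\delta_g$ of $n^{O(1)}$ bits such that
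$$
f(u)=\sum_g\delta_g\cdot(\text{value of wire }g\text{ on input }u).
$$

**Carriers.** A *carrier* is attached to a wire and has a nonnegative integer *load*. Carriers will turn the bits of $d(u)$ into weights.

Let $b=n-\lceil2\log_2m\rceil$. To the wire holding bit $i$ of $d$, for $0\le i<n$, attach one carrier of load $2^i$ if $i<b$, and $2^{i-b}$ carriers of load $2^b$ otherwise. If necessary, add one carrier of load $0$ so that the number $J$ of carriers is even. Put
$$
K=2m+J+2,\qquad W=2^b+1.
$$
Since $m^2\le2^{n-b}<2m^2$ and $K=2^{n-b}+O(m)$, we have $KW=(1+o(1))H$ and $K\le2^b$.

The top bit of $d(u)$ is always $1$. Lower the load of one of its carriers by $K$. On every input $u$, the carriers whose wires have value $1$ now have total load $d(u)-K$.

**A linear system.** Introduce a variable $h$, three variables $x_g,\bar x_g,\tilde x_g$ for each wire, and two variables $x_c,\bar x_c$ for each carrier. Impose these homogeneous equations:

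- For each wire $g$: $x_g+\bar x_g=h$ and $\tilde x_g=x_g-\bar x_g$.
- For each NOT gate $g$ with input $g'$: $x_g+x_{g'}=h$.
- For each AND gate $g$ with inputs $g',g''$ and auxiliary wire $\hat g$: $x_{g'}+x_{g''}=2x_g+x_{\hat g}$.
- For each carrier $c$ attached to $g$: $x_c=x_g$ and $\bar x_c=\bar x_g$.

Consider the solutions with all entries in $\{-1,0,1\}$.

If $h=0$, then $\tilde x_g=2x_g$, so every $x_g$ is zero and the solution is zero.

If $h=1$, then $\{x_g,\bar x_g\}=\{0,1\}$ and $\tilde x_g=\pm1$ for every wire. The gate equations say precisely that the $x_g$ are the wire values on some input. Thus there is exactly one solution $\xi^u$ for each input $u$, and it has $1+2m+J=K-1$ nonzero entries.

The solutions with $h=-1$ are the vectors $-\xi^u$.

Index all variables by $j$. Move each equation to one side, multiply equation number $l$ by $6^l$, and add. The result is a linear form $\sum_j\rho_j\xi_j$ with integer coefficients of $n^{O(1)}$ bits. On vectors with entries in $\{-1,0,1\}$, each equation evaluates to an integer in $[-5,5]$. If $l$ is the first violated equation, the form is therefore nonzero modulo $6^{l+1}$. So on these vectors it vanishes exactly at the solutions.

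**The instance.** For each variable $j$ create two points $z_j^+$ and $z_j^-$ of equal weight. This weight is $1$ plus the load of $c$ if the variable is $x_c$ for a carrier $c$, and $1$ otherwise. Order these points by nonincreasing weight. Append three points $z_{N-2},z_{N-1},z_N$ of weight $1$.

Put $\delta_j=\delta_g$ if variable $j$ is $x_g$ for a wire $g$, and $\delta_j=0$ otherwise. Let $\Delta=1+\sum_j|\delta_j|$. Let $U$ be the product of the distinct weights. There are at most $n+2$ of them, so $U\le2^{O(n^2)}$.

Take $y^{(\mathrm{val})}=0$ and default prediction $0$. Choose the targets so that
$$
\begin{aligned}
r(z_j^+)&=U(2\Delta\rho_j+\delta_j), & r(z_j^-)&=-2U\Delta\rho_j,\\
r_{N-2}=r_N&=-U\Delta, & r_{N-1}&=U\Delta.
\end{aligned}
$$
Every weight divides $U$, so the targets are integers. The instance has length $n^{O(1)}$.

**Evaluating the difference.** Apply Lemma 2 with $i=N-2$. For a set $C$ in (2), put
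$$
\xi_j(C)=\mathbf 1[z_j^+\in C]-\mathbf 1[z_j^-\in C],\qquad
\rho(C)=\sum_j\rho_j\xi_j(C),\qquad
\delta(C)=\sum_{z_j^+\in C}\delta_j .
$$
Then $R(C)=U\bigl(2\Delta\rho(C)+\delta(C)\bigr)$ and $|\delta(C)|<\Delta$. The term of $C$ in (2) is
$$
\frac{|R(C)+U\Delta|-|R(C)-U\Delta|}{A(C)+1}
=\frac{2U}{A(C)+1}\times
\begin{cases}
\Delta\operatorname{sgn}\rho(C)&\text{if }\rho(C)\ne0,\\
\delta(C)&\text{if }\rho(C)=0.
\end{cases} \tag{B.4}
$$
Exchanging $z_j^+$ with $z_j^-$ for all $j$ preserves $|C|$ and $A(C)$ and negates $\rho(C)$. Hence the terms with $\rho(C)\ne0$ cancel exactly.

Suppose that $\rho(C)=0$, so that $\xi(C)$ solves the system. The size of $C$ is the number of nonzero entries of $\xi(C)$ plus twice the number of complete pairs $\{z_j^+,z_j^-\}$ in $C$. Since $|C|=K-1$ is odd, $\xi(C)\ne0$. Thus $\xi(C)=\pm\xi^u$ for some $u$. This vector already has $K-1$ nonzero entries, so $C$ contains no complete pair. Each of the vectors $\pm\xi^u$ therefore corresponds to exactly one set $C$.

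If $\xi(C)=-\xi^u$, no variable $x_g$ equals $1$, and $\delta(C)=0$. If $\xi(C)=\xi^u$, then $\delta(C)=f(u)$ and
$$
A(C)+1=(K-1)+\bigl(d(u)-K\bigr)+1=d(u).
$$
Summing (B.4) proves the proposition with $\kappa=2Uc_{N-1}(K)$. ∎

### B.6 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Apply Proposition 3 to the circuit of Proposition 2. The difference $\varepsilon_0=\kappa\beta$ is positive, and by Lemma 1,
$$
\varepsilon_0\le2^{O(n^2)}e^{-(1-o(1))H}=e^{-(1-o(1))KW}.\qquad∎
$$

*Corollary 1.* In that instance, replace $z_{N-2}$ and $z_N$ by $G=N^2$ copies of them. Every query has target $0$ and uses the same weights. It sees first $z_1,\dots,z_{N-3}$, then one copy, then the old point $z_{N-1}$, and then the other $G-1$ copies.

The last $G-1$ copies are identical and consecutive, so they have a common value $\phi^*$. By Lemma 2, whose right side does not depend on the farther points, the first copy has value $\phi^*+\varepsilon_0$. Neither $\phi^*$ nor the value of any point other than a copy depends on which copy comes first.

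Use $V=G(G+1)/2$ queries. In the first instance, copy $j$ comes first in $j$ of them. In the second, it comes first in $G+1-j$ of them. Its values in the two instances are
$$
\phi^*+\frac{j\,\varepsilon_0}{V}\qquad\text{and}\qquad\phi^*+\frac{(G+1-j)\,\varepsilon_0}{V}.
$$
The value vectors differ by at most $\varepsilon_0$ in each coordinate, and every pair of copies is ordered oppositely. These pairs form a fraction $1-O(1/N)$ of all pairs. ∎

**Remark B.1.** Both absolute values in (B.4) are at least $1$. After multiplying all targets by $\lceil\theta KW\rceil$, every prediction error in that equation has magnitude at least $\theta$. Theorem 1 therefore holds for every fixed loss that equals $c|x|+c'$, with $c>0$, on errors $|x|\ge\theta$. The Huber loss is an example. For the Banzhaf value, the proof of Lemma 2 with $i=N-2$ gives the same sum with the coefficient $2^{-(N-2)}$.

## Appendix C. Proof for Section 4

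We use Valiant's completeness theorem in the following form (Valiant, 1979; Bürgisser, 2000, Chapter 2). If $\Phi(X,w)$ is a constant-free formula, then $\sum_{w\in\{0,1\}^m}\Phi(X,w)$ is the permanent of a matrix whose order is polynomial in $m$ and the size of $\Phi$. The entries of the matrix are variables from $X$ or constants from a fixed finite set of rationals.

**Proof of Theorem 2.** Suppose the conclusion fails. Then the $q\times q$ permanent has constant-free formulas of size $2^{q^{o(1)}}$. Fix an integer $k\ge2$ and put $K=k+1$. For large $n$ we construct an instance of length $2^{O(n\log k/k)}$, with an absolute implied constant, that has a nonzero gap of at most $e^{-(1-o(1))2^n}$.

*Step 1: a polynomial for $\beta$.* Take the circuit of Proposition 2, and let $b_0(u),\dots,b_{n-1}(u)$ be the bits of $d(u)-1$. Define
$$
P=\sum_uf(u)\,d(u)\prod_{i<n}X_{i,b_i(u)} .
$$
This polynomial is homogeneous of degree $n$ in $2n$ variables.

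For a monomial $Y$, let $\omega(Y)$ be its weighted degree when $X_{i,b}$ has weight $b\,2^i$. Define a linear functional by $\mathcal L(Y)=(1+\omega(Y))^{-2}$. Then
$$
\mathcal L(P)=\sum_u\frac{f(u)d(u)}{d(u)^2}=\beta .
$$

Extend the circuit to output the bits of $f(u)d(u)$ and the $b_i(u)$. Then $P$ is a sum, over all Boolean assignments to the wires, of a constant-free formula of size $n^{O(1)}$. This formula multiplies the indicators that the gates are correct, the binary expansion of $fd$, and $\prod_i\bigl((1-b_i)X_{i,0}+b_iX_{i,1}\bigr)$.

By Valiant's theorem, $P$ is a permanent of order $n^{O(1)}$. Clear the denominators of its matrix and use the assumed formulas. We obtain a positive integer $Z\le2^{n^{O(1)}}$ such that $ZP$ has a constant-free formula of size $\sigma=2^{o(n)}$.

*Step 2: products of $k$ sparse polynomials.* Replace each leaf of this formula by a labeled edge, each sum by parallel composition and each product by series composition. The result is an acyclic graph with $\sigma$ edges and at most $\sigma+1$ vertices. The polynomial $ZP$ is the sum of the products of labels along its source-to-sink paths. By homogeneity, we may keep only the paths with exactly $n$ variable edges.

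Write $n=n_1+\dots+n_k$ with $1\le n_l\le\lceil n/k\rceil$. Cut each path immediately after its variable edges numbered $n_1,\ n_1+n_2,\ \dots,\ n_1+\dots+n_{k-1}$, and group the paths by their cut vertices. This writes $ZP$ as a sum of at most $(\sigma+1)^{k-1}$ products of $k$ polynomials.

Each factor has degree at most $\lceil n/k\rceil$, so its number of monomials is at most
$$
T=\binom{2n+\lceil n/k\rceil}{\lceil n/k\rceil}=2^{O(n\log k/k)} .
$$
Its coefficients are signed counts of paths, hence integers of magnitude at most $2^\sigma$.

Split these coefficients by sign and binary digit, and multiply out. Then $ZP$ is a combination of $(2\sigma+2)^{O(k)}$ products $F_1\cdots F_k$, with integer coefficients of magnitude at most $2^{k\sigma}$, in which each $F_l$ is a sum of at most $T$ monomials with coefficient $1$.

*Step 3: sums over subsets of one size.* For a list $B$ of monomials, let $e_k(B)$ be the sum of the products over all sets of $k$ positions of $B$. For $I\subseteq\{1,\dots,k\}$, let $B_I$ be the concatenation of the monomial lists of the $F_l$ with $l\in I$. Then
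$$
F_1\cdots F_k=\sum_I(-1)^{k-|I|}e_k(B_I).
$$
Indeed, inclusion–exclusion keeps exactly the sets of $k$ positions that meet all $k$ lists. Dropping the terms that vanish, we obtain
$$
ZP=\sum_\tau\lambda_\tau\,e_k(B_\tau), \tag{C.1}
$$
with $(2\sigma+2)^{O(k)}$ terms, integers $|\lambda_\tau|\le2^{k\sigma}$, and $k\le|B_\tau|\le kT$.

*Step 4: two queries per term.* The training set has two points $z',z''$ with target $0$, a pool of $kT$ further points with target $0$, and one *marker* point for each query. Every query has target $0$, and the default prediction is $0$.

For a list $B$, consider a query whose nearest $|B|$ points come from the pool and have the weights $1+K\omega(Y)$ for $Y\in B$, in nonincreasing order. Next come $z'$, the query's marker with some target $y$, and $z''$, followed by all other points. All points after the first $|B|$ have weight $1$.

Let $C$ consist of $k$ of the first $|B|$ points, and let $Y_C$ be the product of their monomials. Then $A(C)+1=K(1+\omega(Y_C))$. Adding $z'$ to $C$ gives utility $0$, and adding the marker gives $-y^2/(A(C)+1)^2$. By Lemma 2, the values of $z'$ and $z''$ for this query differ by
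$$
\frac{c_{|B|+2}(K)\,y^2}{K^2}\;\mathcal L\bigl(e_k(B)\bigr).
$$
Exchanging the positions of $z'$ and $z''$ reverses the sign.

For each term of (C.1), the number $\ell_\tau=\lambda_\tau/c_{|B_\tau|+2}(K)$ is an integer, by (1). Use one query for $B_\tau$ with $y=\ell_\tau+1$, and a second with $y=\ell_\tau-1$ and the two positions exchanged. Together they contribute $4\lambda_\tau\mathcal L(e_k(B_\tau))/K^2$. Averaging over all $V$ queries gives
$$
\phi(z')-\phi(z'')=\frac{4Z\beta}{K^2V},
$$
which is positive and at most $e^{-(1-o(1))2^n}$.

*Step 5: the length.* For fixed $k$, the number of queries and the bit lengths of all weights and targets are $2^{o(n)}$. There are $kT+2^{o(n)}$ training points. The instance therefore has length $s=2^{O(n\log k/k)}$.

Choose $k$ so large that $s^\alpha\le2^{n/2}$ for all large $n$. The gap is then positive and smaller than $2^{-s^\alpha}$. Since the gaps tend to zero, the lengths of these instances are unbounded. This contradicts the hypothesis for $K=k+1$. ∎
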